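\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{The Price of Priors in Improving Bandits:\\ A Short Proof by One Lemma and One Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An improving bandit has $k$ arms, each paying an unknown nondecreasing concave function of the number of times it has been pulled. Li (2026) determined the cost of not knowing the scale $m$ of the best arm, its envelope exponent $\beta$ and the horizon $T$. Without noise, one algorithm that knows none of them has the optimal competitive ratio $\Theta(k^{\beta/(1+\beta)}+k/T)$. Under multiplicative noise of level $\varepsilon>0$, knowing $m$ or $\beta$ suffices for the same order, while knowing neither costs a factor $\Theta_\varepsilon(\sqrt{\log k/\log\log k})$. We give a short, self-contained proof of this theorem. All the upper bounds follow from one lemma on index rules, and both sides of the noisy price follow from the area of one plane region. The resulting lower bound holds for every $k\ge2$ and every horizon, where the original needs $k\ge2^{256}$ and a special horizon, and its dependence on the noise improves from $\varepsilon$ to $\sqrt\varepsilon$.
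\end{abstract}

\section{Introduction}

In the \emph{improving multi-armed bandits} problem of Heidari, Kearns and Roth~\cite{HKR16} and Patil et al.~\cite{Pat23}, a player divides $T$ pulls among $k$ arms. Each arm pays more the more it is used, with diminishing returns. An algorithm is judged by its \emph{competitive ratio}: the total reward of the best arm divided by the algorithm's expected reward.

Blum and Ravichandran~\cite{BR25} proved a lower bound $\Omega(\sqrt k)$. For long horizons they attained $O(\sqrt k)$ given the final reward $m$ of the best arm, and $O(\sqrt k\log k)$ without it. Blum, Garicano, Ravichandran and Sharma~\cite{BGRS26} considered curves that lie above a power law with exponent $\beta\in(0,1]$, for which the order becomes $k^{\beta/(1+\beta)}$. Li~\cite{Li26} then determined which of $m$, $\beta$ and $T$ an algorithm must be told, both with exact and with noisy rewards.

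Li's proof is the only one we know. Its upper bounds analyze five algorithms separately: probe-and-commit, dense and sparse random-marginal probing, nested permutation probing, and random-exponent elimination. Its noisy lower bound uses a weighted mixture of dyadic instance types, whose parameters require a long series of estimates. We keep several of Li's ideas, listed in Section~\ref{sec:discussion}, and show that most of this apparatus can be dropped.

\paragraph{Our results.} Write $\Phi(k)=\sqrt{(1+\ln k)/\ln(e+\ln k)}$. We prove the three parts of Li's theorem, which Corollary~\ref{cor:main} collects.
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact rewards need no prior (Section~\ref{sec:exact}).} An algorithm that reads only $k$ has ratio $O(k^{\beta/(1+\beta)}+k/T)$ for all $\beta$ and $T$ at once (Theorem~\ref{thm:exact}). This order is optimal even when $m$, $\beta$ and $T$ are given (Theorem~\ref{thm:base}).
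\item \textbf{Under noise, missing both priors costs $\Phi(k)$ (Section~\ref{sec:pair}).} Without $m$ and $\beta$, the term $k^{\beta/(1+\beta)}$ is multiplied by at most $O(\Phi(k))$ (Theorem~\ref{thm:upper}) and by at least $\sqrt\varepsilon\,\Phi(k)/8$ (Theorem~\ref{thm:lower}).
\item \textbf{Under noise, either prior is enough (Section~\ref{sec:either}).} Given $m$ alone or $\beta$ alone, the noiseless order is attainable at every horizon (Theorem~\ref{thm:either}).
\end{enumerate}

\paragraph{Why is the proof shorter?} For the upper bounds, each arm draws one random number, which decides both whether it is tried and how long it is probed. We fix the numbers of all other arms and inspect a single value of the best arm's number (Lemma~\ref{lem:main}). This takes the place of the correlation estimates and fallback branches of~\cite{Li26}, and it needs no separate treatment of short horizons. Each upper bound then amounts to checking two inequalities.

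For the noisy price, an exponent $\beta$ requires that a certain fraction of the arms be probed to a certain depth. Draw this requirement as a rectangle. An algorithm that covers the union of the rectangles serves every $\beta$. Conversely, an algorithm that serves every $\beta$ must cover a rescaled copy of the union when all arms look alike. Since area counts pulls, one integral gives both bounds, and there is no grid of exponents or mixture to design.

\paragraph{Organization.} After the definitions in Section~\ref{sec:model}, Section~\ref{sec:index} proves the lemma on index rules. Sections~\ref{sec:exact} and~\ref{sec:noise} apply it to exact and noisy rewards and prove the lower bounds. Section~\ref{sec:discussion} compares the argument with earlier work.

\section{Model and conventions}\label{sec:model}

There are $k\ge2$ arms and $T\ge1$ steps. Arm $i$ has a curve $f_i$ on $\{0,\dots,T\}$ with $f_i(0)=0$, whose increments $\Delta_i(t)=f_i(t)-f_i(t-1)$ are nonnegative and nonincreasing. Let $R=\max_i\sum_{t\le T}f_i(t)$, assumed positive. The \emph{comparator} $\ast$ is an arm attaining this maximum, and the other arms are its \emph{rivals}. The \emph{scale} is $m=f_\ast(T)$, so that $R\le mT$.

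\paragraph{Envelope exponent.} For $\beta\in(0,1]$, arm $i$ satisfies $\LE(\beta)$ if $f_i(t)\ge f_i(T)(t/T)^\beta$ for all $t\le T$. The class $\mathcal I_\beta$ consists of the instances in which some optimal arm satisfies $\LE(\beta)$, and we take that arm as the comparator. By concavity, $\mathcal I_1$ contains every instance. Put
\[
\gamma=\frac{\beta}{1+\beta}\in(0,\tfrac12],\qquad q_\beta=k^{-\gamma},\qquad\text{and note that}\quad \frac1\gamma=1+\frac1\beta .
\]

\paragraph{Noise model.} Let $\varepsilon\in[0,\frac12]$, $a=1-\varepsilon$ and $b=1+\varepsilon$. On its $t$-th pull, arm $i$ shows and pays a value $\hat f_i(t)\in[af_i(t),bf_i(t)]$. The curves and the table $\hat f$ are fixed before the run; exact rewards are the case $\varepsilon=0$. We write $\ALG_T$ for the total payment and $V_T$ for the sum of the true values $f_i(t)$ over the same pulls, so $\ALG_T\ge aV_T$. The noisy benchmark is $\hat R=\sum_{t\le T}\hat f_\ast(t)\le bR$.

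\paragraph{Knowledge and price.} Every algorithm reads $k$. It is \emph{anytime} if it does not read $T$. If an anytime algorithm is given $m$, this is the scale at the horizon where it is evaluated. None of our algorithms reads $\varepsilon$. The \emph{price} of an algorithm at horizon $T$ is
\[
\sup\ \frac{\hat R\,q_\beta}{\E[\ALG_T]},
\]
taken over all $\beta\in(0,1]$, all instances in $\mathcal I_\beta$ and all admissible tables $\hat f$. As in~\cite{Li26}, the \emph{uniform price of adaptation} $\phi_\varepsilon(k)$ of a class of algorithms is the infimum over the class of the supremum of the price over $T\ge16k$.

\paragraph{Prior results used.} No theorem from the literature is assumed. Citations serve for credit and comparison.

\section{One lemma covers every upper bound}\label{sec:index}

\subsection{Index probing}

An \emph{index rule} assigns to arm $i$, after $n\ge1$ pulls, a number $\kappa_i(n)\ge0$ computed from a weight $Z_i\in(0,1]$ and the observations $\hat f_i(1),\dots,\hat f_i(n)$. We require $\kappa_i(n)$ to be nonincreasing in $n$ and in $Z_i$.

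\begin{algorithm}[h]
\caption{$\IP(\kappa,T)$ (index probing). Inputs: $k$, $T$ and an index rule $\kappa$.}
\begin{algorithmic}[1]
\State Draw $Z_1,\dots,Z_k$ independently and uniformly from $(0,1]$. Admit arm $i$ if $Z_i\le\theta:=T/(16k)$.
\State An admitted arm has index $\infty$ before its first pull and $\kappa_i(n)$ after $n$ pulls. Every other arm has index $0$ throughout.
\State \textbf{Probe:} for $\lceil T/2\rceil$ steps, pull the arm of largest index, with ties going to the smallest $i$.
\State \textbf{Commit:} give the last $\lfloor T/2\rfloor$ pulls to an arm that showed the largest value while probing.
\end{algorithmic}
\end{algorithm}

In the analysis of $\IP$, the arm $\ast$ need not be optimal. We assume only that, for some $\mu>0$,
\begin{equation}\label{eq:env}
f_\ast(t)\ge\mu(t/T)^\beta\qquad(1\le t\le T).
\end{equation}
Given a target loss $\psi\ge1$, define a probability, a depth and a level by
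\[
p=\min\Big\{\frac{q_\beta}{4\psi},\ \theta\Big\},\qquad d=Tp^{1/\beta},\qquad v=\frac{a\mu p}4 .
\]
The depth $d\le T$ need not be an integer. Let $n_i$ be the largest $n\in\{0,\dots,T\}$ such that the first $n$ observations of arm $i$ are all below $v$. Condition~\eqref{eq:env} reads $f_\ast(t)\ge\mu p(t/d)^\beta$, so $\hat f_\ast(t)\ge v$ once $t\ge d/4$. Also $pd=Tp^{1/\gamma}\le4^{-1/\gamma}T/k$. Hence
\begin{equation}\label{eq:basic}
n_\ast<d/4\qquad\text{and}\qquad pd\le\theta .
\end{equation}

\begin{lemma}[index lemma]\label{lem:main}
Assume~\eqref{eq:env}, and suppose that some number $\lambda>0$ has the following two properties.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item If $Z_\ast\le p$, then $\kappa_\ast(n)\ge\lambda$ for $1\le n\le n_\ast$.
\item Every rival $i$ satisfies $\sum_{n=1}^{n_i}\Pr(\kappa_i(n)\ge\lambda)\le\theta$.
\end{enumerate}
Then $\IP(\kappa,T)$ satisfies $\E[V_T]\ge\frac{a}{16b}\,\mu Tp$.
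\end{lemma}
\begin{proof}
Say that an arm \emph{hits} if one of its probes shows a value at least $v$. Let $W$ be the number of admitted rivals plus the number of pairs $(i,n)$ with $i\ne\ast$, $1\le n\le n_i$ and $\kappa_i(n)\ge\lambda$. It depends only on the rivals' weights, and (B) gives $\E[W]\le2k\theta=T/8$. So $W\le T/4$ with probability at least $\frac12$. Fix rivals' weights for which this holds, leaving only $Z_\ast$ random.

\emph{If $Z_\ast\le p$, some arm hits.} Suppose not. The arm $\ast$ is admitted, and by (A) its index stays at least $\lambda$. Every probe therefore goes to an arm of index at least $\lambda$, so the rivals receive at most $W$ probes. The arm $\ast$ receives at most $n_\ast<T/4$. This makes fewer than $T/2$ probes, a contradiction.

\emph{Raising $Z_\ast$ takes no probe away from a rival.} List the pairs $(i,n)$, $0\le n<T$, in decreasing order of the index of arm $i$ after $n$ pulls, breaking ties by smaller $i$ and then smaller $n$. The pairs of each arm appear in their natural order, so the probes correspond to the first $\lceil T/2\rceil$ pairs. Raising $Z_\ast$ only lowers the indices of $\ast$, so no rival's pair moves down the list.

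Now look at the run with $Z_\ast=p$, and put $r=\lfloor T/2\rfloor+1\ge T/2$.
\begin{itemize}[leftmargin=*]
\item If a rival hits in this run, then it hits for every $Z_\ast\ge p$. So some arm hits whatever $Z_\ast$ is. The best probe and all committed pulls then have true value at least $v/b$, and $V_T\ge rv/b\ge\frac a{8b}\mu Tp$.
\item If no rival hits in this run, then none hits for any $Z_\ast\le p$. So with probability at least $p$ the arm $\ast$ is the only one to hit. It is then pulled at least $r$ times, and $V_T\ge\sum_{t\le r}\mu t/T\ge\mu T/8$.
\end{itemize}
In both cases the mean of $V_T$ over $Z_\ast$ is at least $\frac a{8b}\mu Tp$.
\end{proof}

\subsection{Unknown horizon}

\begin{lemma}[replay]\label{lem:replay}
Fix $\psi\ge1$. Suppose that for every horizon we have an index rule that satisfies \textup{(A)} and \textup{(B)} whenever~\eqref{eq:env} holds. Then, for every $T$ and every instance in $\mathcal I_\beta$, the algorithm $\IP$ and an anytime version of it satisfy, respectively,
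\begin{equation}\label{eq:goal}
\E[\ALG_T]\ge\frac{a^2R}{64\,b}\min\Big\{\frac{q_\beta}\psi,\frac T{4k}\Big\}
\qquad\text{and}\qquad
\E[\ALG_T]\ge\frac{a^2R}{1024\,b}\min\Big\{\frac{q_\beta}\psi,\frac T{16k}\Big\}.
\end{equation}
They need $m$ only if the rule reads $\mu$, and $\beta$ only if the rule reads $\beta$.
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:main} with $\mu=m$, together with $\ALG_T\ge aV_T$ and $R\le mT$.

For the second, run fresh copies of $\IP$ with horizons $1,2,4,\dots$, and record all observations. When a copy asks for its $t$-th pull of arm $i$, pull that arm and report the recorded value $\hat f_i(t)$. The arm has now been pulled at least $t$ times, so the record exists and the true value collected is at least $f_i(t)$. Each copy thus behaves as on an untouched instance and collects at least as much true value. The last copy to finish has horizon $H>T/4$, and $f_\ast(t)\ge m(t/T)^\beta\ge\frac m4(t/H)^\beta$ for $t\le H$. Apply Lemma~\ref{lem:main} to this copy with $\mu=m/4$, so that $\mu H\ge R/16$.
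\end{proof}

\section{Exact rewards need no prior}\label{sec:exact}

\subsection{The marginal index}

We use the index of Li's random-marginal probing, with its telescoping estimate~\cite[Lemma~4.2]{Li26}.

\begin{theorem}[no prior, all horizons]\label{thm:exact}
Let $\varepsilon=0$. There is an algorithm that reads only $k$ and satisfies, for all $T\ge1$, all $\beta\in(0,1]$ and all instances in $\mathcal I_\beta$,
\[
\E[\ALG_T]\ \ge\ \frac R{1024}\min\Big\{q_\beta,\frac T{16k}\Big\}.
\]
If $T$ is given, the bound improves to $\frac R{64}\min\{q_\beta,\frac T{4k}\}$.
\end{theorem}
\begin{proof}
Take $\kappa_i(n)=\Delta_i(n)/Z_i$, which is an index rule by concavity. Let $\psi=1$ and $\lambda=v/(pd)$.

(A) Let $1\le n\le n_\ast$. In the fewer than $d$ steps from $n$ to $\lceil d\rceil$, the curve $f_\ast$ climbs from below $v$ to at least $\mu p=4v$. By concavity $\Delta_\ast(n)\ge v/d$, so $\kappa_\ast(n)\ge\lambda$ when $Z_\ast\le p$.

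(B) We have $\sum_{n=1}^{n_i}\Pr(Z_i\le\Delta_i(n)/\lambda)\le f_i(n_i)/\lambda\le v/\lambda=pd\le\theta$.

Lemma~\ref{lem:replay} now gives both bounds.
\end{proof}

\subsection{The matching lower bound}

Both of our lower bounds use the indistinguishability argument of~\cite{BR25,BGRS26}; see also~\cite[Lemma~3.6]{Li26}. Fix an algorithm together with its inputs, regarded as defined on all histories, and a sequence $u(1),\dots,u(T)$. Run the algorithm with every arm showing $u$, and let $N$ be the number of pulls received by an independent, uniformly random arm. Then $\E[N]=T/k$.

\begin{lemma}[hidden arm]\label{lem:hidden}
Let $g$ be nondecreasing and let $c,y\ge0$ be real. Suppose that $0\le u\le\min\{g,c\}$ and that $g(t)=u(t)$ for $t\le y$. Then there is an arm $j$ such that, when $j$ shows $g$ and all other arms show $u$,
\[
\E[\ALG_T]\ \le\ cT+\Pr(N>y)\sum_{t\le T}g(t).
\]
\end{lemma}
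\begin{proof}
Choose $j$ uniformly, and compare with the all-$u$ run on the same random seed. If that run pulls $j$ at most $y$ times, the two runs coincide and pay at most $cT$. In any case, step $t$ pays at most $g(t)$. So the bound holds on average over $j$, and hence for some $j$.
\end{proof}

\begin{theorem}[baseline]\label{thm:base}
For all $k,T,\beta$, every algorithm has ratio at least $(k^\gamma+k/T)/(\beta+3)$ on some noiseless instance in $\mathcal I_\beta$, even if it is given $m$, $\beta$ and $T$.
\end{theorem}
\begin{proof}
For $c\in[0,1]$, take $g(t)=(t/T)^\beta$, $u=\min\{g,c\}$ and $y=Tc^{1/\beta}$. Both curves are concave and satisfy $\LE(\beta)$. Here $m=1$ and $R\ge T/(1+\beta)$. For $c=q_\beta$ we have $y=T/(kq_\beta)$, so $\Pr(N>y)\le q_\beta$ by Markov's inequality, and Lemma~\ref{lem:hidden} gives ratio at least $k^\gamma/(\beta+2)$. For $c=0$ we have $\Pr(N>0)\le T/k$, which gives ratio at least $k/T$. The larger of these two ratios is at least the stated bound.
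\end{proof}

\section{Under noise, the price is set by an area}\label{sec:noise}

\subsection{A union of rectangles}

For $h>1$ put $w_\beta=q_\beta/h$ and
\[
\Omega_h=\bigcup_{0<\beta\le1}\ [0,w_\beta]\times[0,w_\beta^{1/\beta}].
\]
The first coordinate stands for a fraction of the arms, and the second for a fraction of the horizon. The upper boundary of $\Omega_h$ is the depth envelope of~\cite[Lemma~5.4]{Li26}, whose integral is bounded from above there. We need the area $|\Omega_h|$ from both sides. Write $\Phi=\Phi(k)$, and note that $\Phi\ge1$.

\begin{lemma}[area]\label{lem:area}
If $h=4\Phi$, then $k|\Omega_h|\le\frac1{16}$. If $1<h\le\Phi$, then $k|\Omega_h|\ge\Phi^2/(6h^2)$.
\end{lemma}
\begin{proof}
Let $L=\ln k$ and $\ell=\ln(e+L)$, so that $\Phi^2=(1+L)/\ell$. As $\gamma$ increases to $\frac12$, the width $w=k^{-\gamma}/h$ decreases and the height $w^{1/\beta}=k^{\gamma-1}h^{-1/\beta}$ increases. So $\Omega_h$ consists of the square for $\beta=1$, of area $1/(kh^2)$, and the region under the curve of corners $(w,w^{1/\beta})$. Along that curve $w^{1/\beta}|dw|=\frac Lk h^{-1/\gamma}d\gamma$. Substituting $1/\gamma=2+y$ gives
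\[
kh^2|\Omega_h|=1+L\int_0^\infty\frac{h^{-y}}{(2+y)^2}\,dy .
\]
Since $4\le(2+y)^2\le4e^y$,
\[
1+\frac L{4(1+\ln h)}\ \le\ kh^2|\Omega_h|\ \le\ 1+\frac L{4\ln h}.
\]
If $h=4\Phi$, then $h^2\ge5e^\ell/\ell\ge e^{4\ell/5}$. The right side is then at most $(\ell+\frac58L)/\ell$, which is at most $\Phi^2$ because $\ell\le1+L/e\le1+\frac38L$. If $h\le\Phi$, then $1+\ln h\le\frac32\ell$, so the left side is at least $\Phi^2/6$.
\end{proof}

\subsection{Covering the region is sufficient and necessary}\label{sec:pair}

\begin{theorem}[noisy upper bound]\label{thm:upper}
The bounds~\eqref{eq:goal} hold with $\psi=\Phi(k)$, for all $\beta$ and $T$ at once, for algorithms that read none of $m,\beta,\varepsilon$.
\end{theorem}
\begin{proof}
Let $h=4\Phi$, $\kappa_i(n)=\mathbf 1\{(Z_i,n/T)\in\Omega_h\}$ and $\lambda=1$. This is an index rule, since lowering a coordinate towards $0$ never leaves $\Omega_h$.

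(A) If $Z_\ast\le p$ and $n\le n_\ast<d$, then $(Z_\ast,n/T)$ lies in the rectangle for $\beta$, because $p\le w_\beta$.

(B) The probability that $\kappa_i(n)=1$ is the width of $\Omega_h$ at height $n/T$. The width is nonincreasing in the height, so these probabilities sum over $n\ge1$ to at most $T|\Omega_h|$. By Lemma~\ref{lem:area} this is at most $\theta$.

Now apply Lemma~\ref{lem:replay}.
\end{proof}

For the converse we use Li's device of a ramp whose beginning is hidden by the noise.

\begin{theorem}[noisy lower bound; all $k$ and $T$]\label{thm:lower}
Let $\varepsilon\in(0,\frac12]$, $k\ge2$ and $T\ge1$. Every algorithm that reads neither $m$ nor $\beta$ has price greater than $\sqrt\varepsilon\,\Phi(k)/8$ at horizon $T$, even if it reads $T$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Let $\pi$ be the price, which we may assume finite, and define $N$ from the sequence $u\equiv1$. The instance in which every pull pays $1$ lies in every $\mathcal I_\beta$, so $\pi\ge\sup_\beta q_\beta=1$. Put $h=3\pi$.

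\emph{One rectangle.} Fix $\beta$, and write $w=w_\beta\le\frac13$ and $D=Tw^{1/\beta}$. For $t\ge1$, let the rivals have true and observed value $1$, and let the comparator have true and observed values
\[
f(t)=\min\Big\{\frac1w,\ 1+\frac tD\Big\},\qquad
g(t)=\begin{cases}1,&t\le\varepsilon D,\\ f(t),&t>\varepsilon D.\end{cases}
\]
With $f(0)=0$, the curve $f$ is nondecreasing and concave, and it dominates the rivals. The noise is admissible because $1\le f(t)\le1+\varepsilon\le1/a$ for $1\le t\le\varepsilon D$. The quantity $(t/D)^\beta=(t/T)^\beta/w$ is at most $1/w$ and at most $\max\{1,t/D\}$, so
\[
f(t)\ \ge\ g(t)\ \ge\ (t/T)^\beta/w .
\]
Hence the instance lies in $\mathcal I_\beta$, and $\hat R\ge T/(2w)$. Place the comparator as in Lemma~\ref{lem:hidden}, with $c=1$ and $y=\varepsilon D$. Then
\[
3w=\frac{q_\beta}\pi\ \le\ \frac{\E[\ALG_T]}{\hat R}\ \le\ 2w+\Pr(N>\varepsilon D),
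\qquad\text{that is,}\qquad \Pr\big(N>\varepsilon Tw_\beta^{1/\beta}\big)\ge w_\beta .
\]

\emph{All rectangles.} The algorithm reads neither $m$ nor $\beta$, so the same random variable $N$ satisfies this inequality for every $\beta$. Therefore
\[
\Omega_h\ \subseteq\ \{(z,x):\ x\ge0,\ 0\le z\le\Pr(N>\varepsilon Tx)\}.
\]
The set on the right has area $\E[N]/(\varepsilon T)=1/(\varepsilon k)$. By Lemma~\ref{lem:area}, either $h>\Phi$ or $h^2\ge\varepsilon\Phi^2/6$. In both cases $\pi=h/3\ge\sqrt{\varepsilon/54}\,\Phi$.
\end{proof}

\subsection{Either prior is enough}\label{sec:either}

With $\beta$ known, one rectangle suffices. With the scale known, we use a round robin that drops an arm when it falls below a line of random slope.

\begin{theorem}[known exponent or known scale]\label{thm:either}
The bounds~\eqref{eq:goal} hold with $\psi=1$ for algorithms that read $\beta$ but not $m$ or $\varepsilon$. They also hold with $\psi=1$, for all $\beta$ at once, for algorithms that read $m$ but not $\beta$ or $\varepsilon$.
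\end{theorem}
\begin{proof}
By Lemma~\ref{lem:replay} it suffices to give rules satisfying (A) and (B).

\emph{Known exponent.} The numbers $p$ and $d$ depend only on $k,T,\beta$. Take $\kappa_i(n)=\mathbf 1\{Z_i\le p,\ n\le d\}$ and $\lambda=1$. Then (A) and (B) follow from the two inequalities in~\eqref{eq:basic}.

\emph{Known scale.} Take $\lambda=4/d$ and
\[
\kappa_i(n)=\frac1n\,\mathbf 1\Big\{\hat f_i(t)\ge\frac{\mu Z_i^2}{2\theta}\,t\ \text{ for all }1\le t\le n\Big\}.
\]
(A) Let $Z_\ast\le p$ and $t\le n_\ast<d/4$. From $a\ge\frac12$ and $pd\le\theta$ we get $\hat f_\ast(t)\ge\mu pt/(2d)\ge\mu p^2t/(2\theta)$. So $\kappa_\ast(n)=1/n\ge\lambda$ for $1\le n\le n_\ast$.

(B) If $n\le n_i$ and $\kappa_i(n)\ge\lambda$, then $n\le d/4$ and $Z_i^2\le2\theta v/(\mu n)\le\theta p/n$. The sum in (B) is therefore at most $\sum_{1\le n\le d/4}\sqrt{\theta p/n}\le\sqrt{\theta pd}\le\theta$.
\end{proof}

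\begin{corollary}[Li's theorem]\label{cor:main}
The following statements hold whether or not $T$ and $\varepsilon$ are known.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $\varepsilon=0$, the optimal competitive ratio on $\mathcal I_\beta$ is $\Theta(k^{\beta/(1+\beta)}+k/T)$. One algorithm that reads only $k$ attains this order for all $\beta$ and $T$. In particular $\phi_0(k)=\Theta(1)$.
\item For $\varepsilon\in(0,\frac12]$, the class of algorithms that read neither $m$ nor $\beta$ has $\phi_\varepsilon(k)=\Theta_\varepsilon(\Phi(k))$.
\item For $\varepsilon\in(0,\frac12]$, if $m$ or $\beta$ is known, then the optimal ratio has the order in \textup{(i)}, and $\phi_\varepsilon(k)=\Theta(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:exact}, \ref{thm:upper} and~\ref{thm:either}. For $T\ge16k$ both minima in~\eqref{eq:goal} equal $q_\beta/\psi$, so the price is at most $1024(b/a)^2\psi$, where $b/a\le3$. The lower bound in (ii) is Theorem~\ref{thm:lower}. Those in (i) and (iii) follow from Theorem~\ref{thm:base}, since $\hat f=f$ is always admissible.
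\end{proof}

\begin{remark}[the constant $4\sqrt3$]\label{rem:constant}
The case $\beta=1$ gives the order $\sqrt k+k/T$ on all instances with unknown scale. For $\varepsilon=0$, $s=\lfloor\sqrt k\rfloor$ and $T\ge2s$, Li also obtains the explicit ratio $4\sqrt{3k}$. For completeness we give that argument~\cite[Thm.~3.4]{Li26}, with shorter estimates. Pull $s$ distinct random arms $\tau=\lfloor T/(2s)\rfloor$ times each, and commit to the best. The probes take a fraction $y=s\tau/T\in[\frac14,\frac12]$ of the horizon. Condition on whether the sample contains a rival with $f_i(\tau)\ge f_\ast(\tau)$. If it does, then $f_\ast(\tau)\ge m\tau/T$ shows that the commitment earns at least $y(1-y)mT/s\ge3R/(16\sqrt k)$. If it does not, the sample is uniform among the remaining arms, so it contains $\ast$ with probability at least $s/k\ge1/\sqrt{3k}$. Then $\ast$ is pulled at least $T/2$ times and earns at least $R/4$, because $f_\ast(t)\le2f_\ast(\lceil t/2\rceil)$. Both conditional means are at least $R/(4\sqrt{3k})$.
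\end{remark}

\section{Positioning and open problems}\label{sec:discussion}

\paragraph{What is borrowed.} Several ideas above are due to Li~\cite{Li26}. These are probing with fixed random weights, the sorted-list description and its monotonicity, the independent admission of arms, and the principle that either a rival reaches a useful level or the comparator wins. So are the marginal index, the boundary curve of $\Omega_h$, the hidden ramp, and the idea of randomizing an elimination threshold arm by arm. Elimination below a line comes from~\cite{BR25}, and the instances of Theorem~\ref{thm:base} come from~\cite{BR25,BGRS26}. Doubling the horizon is standard. Charging many scales to one budget underlies Li's lower bound too, and is familiar from universal restart strategies~\cite{LSZ93} and fixed-budget best-arm identification~\cite{CL16}.

\paragraph{What is new.} Lemma~\ref{lem:main} does the work of the separate analyses in~\cite[Lemmas~3.3, 4.3, 4.9, 5.3 and Appendix~A]{Li26}, at all horizons. Replay makes the lemmas on conditioning on history unnecessary. The containment of $\Omega_h$ under a tail function replaces the dyadic types, mixture weights and parameter estimates of~\cite[Thm.~5.6]{Li26}. With known scale, a random slope replaces a random exponent, which reduces the integral estimate of Li's Appendix~A to $\sum_{n\le x}n^{-1/2}\le2\sqrt x$. Table~\ref{tab:compare} compares the resulting bounds.

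\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Setting & Bound & Li~\cite{Li26} & This paper\\
\midrule
exact, no prior & $C\max\{k^\gamma,k/T\}$ & $2^{13}$ / $2^{19}$ & $2^8$ / $2^{14}$\\
noisy, $m$ known, $T\ge16k$ & $C\,(b/a)\,k^\gamma$ & $2048$ / $32768$ & $128$ / $2048$\\
noisy, no prior, $T\ge16k$ & $C\,(b/a^2)\,k^\gamma\Phi$ & $64$ / $1024$ & $64$ / $1024$\\
\midrule
noisy, no prior & price at least & $\varepsilon\Phi/8192$ & $\sqrt\varepsilon\,\Phi/8$\\
 & valid for & $k\ge k_0(\varepsilon)\ge2^{256}$, one $T$ & all $k\ge2$, $T\ge1$\\
\bottomrule
\end{tabular}
\caption{The first three rows bound $R/\E[\ALG_T]$ and list $C$ for known / unknown horizon.}
\label{tab:compare}
\end{table}

\paragraph{Scope.} Our algorithms differ from Li's, and replay stores past observations, whereas Li's algorithms use $O(k)$ memory. For known $\beta$ we recover the optimal order, but outside Remark~\ref{rem:constant} the numerical constants of probe-and-commit are smaller than ours. We do not revisit the supplementary results of~\cite{Li26} on counterexamples, vanishing noise and deterministic algorithms.

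\paragraph{Open problems.} Li asks how $\phi_\varepsilon(k)$ depends on $\varepsilon$. Theorem~\ref{thm:lower} improves the lower bound, but we prove no upper bound that matches it as $\varepsilon\to0$. The optimal constants are also undetermined, even for $\beta=1$ without noise.

\end{document}
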